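\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[square]{natbib}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\boxdim}{boxdim}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{A Short Proof of the Sensing Theorem for\\ Unsupervised Learning with Cyclic Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single incomplete linear operator can suffice to learn a set of signals, provided that the set is low-dimensional and has enough symmetry. Tachella, Chen and Davies proved that a $k$-dimensional set invariant to a compact cyclic group is identified by almost every operator with $m>2k+c+1$ rows, where $c$ is the largest multiplicity of an irreducible representation in the group action. Their proof relies on varieties defined by minors, a Fourier uncertainty principle and a lemma from embedding theory. In this paper, we give a short, self-contained proof, which factors one polynomial, solves one linear equation and counts parameters. The proof yields the better condition $m>2k+c$, and an example shows that this condition cannot be relaxed in general. A second example, in dimension $16$, disproves the conjectured extension of the theorem to all compact groups.
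\end{abstract}

\section{Introduction}

In many imaging applications, the signals of interest are never seen directly. They belong to an unknown set $\X\subset\R^n$, and the only available data are measurements
\begin{equation}
    y=Ax,\qquad x\in\X,
\end{equation}
where $A\in\R^{m\times n}$ is known and $m<n$. The measurement set $\Y=A\X$ does not determine $\X$, since any signal can be moved along the nullspace of $A$ without changing the data. Symmetry can remove this ambiguity \citep{chen2021}. If a group $\G$ acts on $\R^n$ by matrices $T_g$ and $T_g\X=\X$ for all $g$, then $\Y$ is also the image of $\X$ under every operator $AT_g$.

How many measurements are needed for this to work? The main theorem of \citet[Theorem~9]{tachella2023} gives an answer for compact cyclic groups.\footnote{Numbered statements from that paper refer to its arXiv version.} If $\X$ has dimension $k$ and the irreducible representations occur in the action with multiplicities $c_j$, then almost every $A$ with
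\begin{equation}\label{eq:old}
    m>2k+\max_j c_j+1
\end{equation}
identifies $\X$. Here we derive this theorem from elementary linear algebra and the fact that smooth maps do not increase dimension.

\subsection{Summary of Contributions}

\begin{itemize}
    \item We give a short proof of the theorem in its full generality: for finite and infinite compact cyclic groups, and for bounded and conic signal sets, invariant or not (Theorem~\ref{thm:main}). The hard part of the original proof is to bound the dimension of the set of spurious signals. We replace it by an explicit formula for these signals.
    \item The same proof saves one measurement, as it only needs $m>2k+\max_j c_j$. With $m=2k+\max_j c_j$, identification can fail on an open set of operators (Example~\ref{ex:sharp}).
    \item We show that the restriction to cyclic groups cannot be dropped, even among finite abelian groups (Example~\ref{ex:bent}). This disproves Conjecture~10 of \citet{tachella2023}.
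\end{itemize}

\subsection{Related Work}

We group earlier work by topic, indicating in each case what we borrow from it.

\paragraph{Model Identification}
The closest work is \citet{tachella2023}, which contains the only earlier proof that we know of. The recent survey by \citet{tachella2026} reports the same bound. We keep the overall plan of that proof: attach a sequence of null vectors of $A$ to a spurious signal, stop at the first linear dependence, and compare the number of parameters with the number of constraints on $A$.

The difference lies in how the parameters are counted. The original proof treats full-rank and rank-deficient sequences separately. In the second case, it describes the spurious signals by the vanishing of minors, and bounds the dimension of the resulting variety (its Lemma~15) using an uncertainty principle of \citet{donoho1989}. It then splits the variety into irreducible components and straightens them with local charts, in order to control their dependence on the points of $\X$. Infinite groups are reduced to finite ones by a further lemma. None of these steps appears here. The two arguments are nonetheless related: the Fourier coefficients in that Lemma~15 are, up to non-zero factors, the values of our polynomial $p$ at the eigenvalues of the generator.

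\paragraph{Embedding Theory}
Showing that the bad linear maps are too few by counting dimensions is the classical method behind Whitney's embedding theorem, and was developed for box-counting dimension by \citet{sauer1991}. Lemma~\ref{lem:null} below is a standard fact of this kind. It takes the place of their general lemma, which the original proof invokes, and we prove it directly.

\paragraph{Linear Systems}
Reading the first dependence among $v,Tv,T^2v,\dots$ as a polynomial in $T$ is Krylov's method \citep[Chapter~VII]{gantmacher1959}. We apply it to a sequence perturbed by points of $\X$. When $\X=\{0\}$, model identification is the same as observability of the pair $(T,A)$. Observability can be tested on the eigenspaces of $T$ \citep{hautus1969}, and the least number of outputs that achieves it is the largest dimension of an eigenspace \citep[see, e.g.,][]{zhou2016}. The multiplicities enter our proof in the same way.

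\section{Dimension Preliminaries}\label{sec:dim}

For a bounded set $S\subset\R^N$, let $\mathcal{N}(S,\epsilon)$ be the least number of balls of radius $\epsilon$ that cover it. Its upper box-counting dimension is
\begin{equation}
    \boxdim S=\limsup_{\epsilon\to0}\frac{\log \mathcal{N}(S,\epsilon)}{\log(1/\epsilon)}.
\end{equation}
We consider the same signal sets as \citet{tachella2023}:
\begin{enumerate}
    \item[\textbf{A1}] Either $\X$ is bounded and $\boxdim\X=k$, or $\X$ is a cone and $\boxdim(\X\cap\mathbb{S}^{n-1})=k-1$.
\end{enumerate}
To treat both cases at once, we write $\dim S$ for the infimum of all $\delta\geq0$ such that $S$ is a countable union of bounded sets of box-counting dimension at most $\delta$. This is the modified upper box-counting dimension \citep{falconer2004}. It is monotone under inclusion and obeys three standard rules, which are verified in Appendix~\ref{app:prelim}:
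\begin{enumerate}
    \item[\textbf{D1}] $\dim\R^N\leq N$, and $\dim(S\times S')\leq\dim S+\dim S'$.
    \item[\textbf{D2}] If $f$ is smooth on an open set containing $S$, then $\dim f(S)\leq\dim S$.
    \item[\textbf{D3}] If $S\subset\R^N$ and $\dim S<N$, then $S$ has Lebesgue measure zero.
\end{enumerate}
Assumption \textbf{A1} implies $\dim\X\leq k$. This is immediate for a bounded set. For a cone, it follows from \textbf{D1} and \textbf{D2}, since $\X$ lies in the image of $\R\times(\X\cap\mathbb{S}^{n-1})$ under $(t,x)\mapsto tx$. We use no other property of $\X$.

\section{Model Identifiability with Cyclic Symmetry}

Suppose that we observe the sets $AT_g\X$ for $g\in\G$. If $\X$ is $\G$-invariant, they all equal $\Y$. From these data we can form the inferred set
\begin{equation}\label{eq:inferred}
    \hat{\X}=\{v\in\R^n \mid AT_gv\in AT_g\X \text{ for all } g\in\G\},
\end{equation}
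which always contains $\X$. As in \citet{tachella2023}, the model is identified when $\hat{\X}=\X$. We call the points of $\hat{\X}\setminus\X$ \emph{spurious}.

\subsection{Linear Representation Preliminaries}\label{sec:rep}

A compact group $\G$ is \emph{cyclic} if the powers of some element $\gamma$ are dense in it. This covers the finite cyclic groups, such as discrete shifts and reflection, and the circle group, where $\gamma$ is any irrational rotation. As usual, the action $g\mapsto T_g$ is continuous.

Since $\G$ is compact and abelian, $\C^n=V_1\oplus\dots\oplus V_J$, where $T_g$ acts on $V_j$ as the scalar $\rho_j(g)$, the $\rho_j$ are distinct continuous characters, and $V_j$ has dimension $c_j$ \citep{serre1977}. Two characters that agree at $\gamma$ agree on a dense set, and therefore coincide. Hence the $V_j$ are exactly the eigenspaces of $T_\gamma$. Writing $T=T_\gamma$ and $c=\max_jc_j\geq1$, we obtain the one fact about the group that we need:
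\begin{equation}\label{eq:nullity}
    T-\lambda I \text{ has nullity at most } c \text{ for every } \lambda\in\C.
\end{equation}

\subsection{A Sufficient Condition}

The mechanism of the proof can be seen in a special case.

\begin{example}[Two proportional null vectors]\label{ex:toy}
If $v$ is spurious, there are $x_0,x_1\in\X$ such that $v-x_0$ and $T(v-x_1)$ are non-zero null vectors of $A$. Suppose that the second is $\lambda$ times the first, so that
\begin{equation}
    (T-\lambda I)v=Tx_1-\lambda x_0 .
\end{equation}
If $\lambda$ is not an eigenvalue of $T$, then $v$ is determined by $(x_0,x_1,\lambda)$, that is, by $2k+1$ parameters. If $\lambda$ is an eigenvalue, it takes one of finitely many values, and $v$ is determined by $x_0$, $x_1$ and a vector in the eigenspace. Either way, $v-x_0$ ranges over a set with at most $2k+c$ parameters. When $m>2k+c$, the nullspace of a generic $A$ avoids this set.
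\end{example}

In general, the first dependence occurs after $r$ independent null vectors, and $T-\lambda I$ becomes a polynomial of degree $r$ in $T$. Each root costs at most $c$ parameters, the $r+1$ signals cost at most $2kr$, and the null vectors impose $mr$ conditions on $A$. This leads to the following theorem.

\begin{theorem}\label{thm:main}
Let a compact cyclic group $\G$ act on $\R^n$ with multiplicities $c_j$, let $\X\subset\R^n$ satisfy \textup{\textbf{A1}}, and let
\begin{equation}\label{eq:new}
    m>2k+\max_j c_j .
\end{equation}
Then, for Lebesgue almost every $A\in\R^{m\times n}$, we have $\hat{\X}=\X$, and no other subset of $\R^n$ produces the same sets $\{AT_g\X\}_{g\in\G}$. In particular, if $\X$ is $\G$-invariant, it is the only $\G$-invariant set whose image under $A$ is $\Y=A\X$.
\end{theorem}

The proof is given in Appendix~\ref{app:main}. As \eqref{eq:old} implies \eqref{eq:new}, Theorem~\ref{thm:main} contains Theorem~9 of \citet{tachella2023}.

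\subsection{Are Fewer Measurements Enough?}

The next example shows that the inequality in \eqref{eq:new} must be strict. It is a bounded variant of the reflection example in \citet[Example~4.4]{tachella2023}.

\begin{example}[Reflection]\label{ex:sharp}
Take integers $k\geq0$ and $c\geq 2k+1$, and set $m=2k+c$ and $n=m+1$. Write the points of $\R^n$ as $(a,b,b',t)\in\R^c\times\R^k\times\R^k\times\R$. The map $T(a,b,b',t)=(a,-b,-b',-t)$ generates a group of order two with $\max_jc_j=c$. The set
\begin{equation}
    \X=\{(0,0,2b',0)\mid \|b'\|\leq1\}\cup\{(0,2b,0,\pm2)\mid\|b\|\leq1\}
\end{equation}
is invariant and bounded, with $\boxdim\X=k$. Every $A$ close enough to $[I_m,0]$ has a null vector $u=(a,b,b',1)$ with $\|b\|,\|b'\|\leq1$. The point $v=(a,b,-b',1)$ is not in $\X$, whereas
\begin{equation}
    v-u=(0,0,-2b',0)\in\X\qquad\text{and}\qquad Tv-u=(0,-2b,0,-2)\in\X .
\end{equation}
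Thus, for an open set of operators, the invariant sets $\X$ and $\X\cup\{v,Tv\}$ have the same measurement set.
\end{example}

\subsection{Does the Bound Hold for Any Compact Group?}

\citet[Conjecture~10]{tachella2023} proposed that, for any compact group, almost every operator with $m>2k+\max_jc_j/s_j+1$ identifies the model, where $s_j$ is the dimension of the $j$th irreducible representation. We give a counterexample based on the simplest bent function in four variables \citep{rothaus1976}.

\begin{example}[Sign changes]\label{ex:bent}
Let $\G=(\mathbb{Z}/2\mathbb{Z})^4$. Index the coordinates of $\R^{16}$ by $\xi\in\G$, and set $(T_gx)(\xi)=(-1)^{g\cdot\xi}x(\xi)$. The coordinates carry distinct characters, so $c_j=s_j=1$ for all $j$. The set $\X$ of $6$-sparse vectors is invariant and satisfies \textbf{A1} with $k=6$. The conjectured condition is $m>14$, and we take $m=15$.

Almost every $A\in\R^{15\times16}$ has all its maximal minors non-zero, and hence has a null vector $u$ with no zero entry. Define $v(\xi)=(-1)^{\xi_1\xi_2+\xi_3\xi_4}u(\xi)$, so that $v\notin\X$. Then $(T_gv)(\xi)=\sigma_g(\xi)u(\xi)$ with $\sigma_g(\xi)=(-1)^{\xi_1\xi_2+\xi_3\xi_4+g\cdot\xi}$. Summing first over $\xi_1$ and $\xi_3$ leaves only the terms with $\xi_2=g_1$ and $\xi_4=g_3$, so
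\begin{equation}
    \sum_{\xi}\sigma_g(\xi)=4(-1)^{g_1g_2+g_3g_4}=\pm4 .
\end{equation}
Hence $\sigma_g$ takes some value $\eta_g\in\{\pm1\}$ at ten of the sixteen coordinates, and $T_gv-\eta_gu$ is $6$-sparse. It follows that $AT_gv\in A\X$ for every $g$, so $v$ is spurious. Adding the lines $\R T_gv$ to $\X$ gives a different invariant cone with the same dimension and the same measurement set. Identification therefore fails for almost every $A$.
\end{example}

\section{Conclusions and Future Work}

For a cyclic group, a spurious signal solves a linear equation whose matrix is a polynomial in the generator. Solving this equation gives a short proof of the sensing theorem, under the condition $m>2k+\max_jc_j$. For other compact groups, Theorem~\ref{thm:main} can be applied to any closed cyclic subgroup, but Example~\ref{ex:bent} shows that the multiplicities of the full group cannot simply be substituted into the bound. We leave open the problem of finding the correct bound for such groups, including the group of two-dimensional shifts.

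\appendix

\section{Proof Preliminaries}\label{app:prelim}

We first verify the rules of Section~\ref{sec:dim}. For \textbf{D1}, $\R^N$ is a countable union of cubes, and the product of two $\epsilon$-covers gives a $\sqrt2\epsilon$-cover of the product. For \textbf{D2}, the open set is a countable union of closed balls, $f$ is Lipschitz on each of them, and a Lipschitz map enlarges the diameters in a cover by at most a constant factor. For \textbf{D3}, fix $\delta$ with $\dim S<\delta<N$. Each of countably many pieces of $S$ is covered by $O(\epsilon^{-\delta})$ balls of radius $\epsilon$, whose total volume $O(\epsilon^{N-\delta})$ tends to zero.

The following lemma says that $r$ independent null vectors impose $mr$ conditions on $A$.

\begin{lemma}\label{lem:null}
Let $1\leq r\leq n$, and let $\U\subset\R^{n\times r}$ satisfy $\dim\U<mr$. For almost every $A\in\R^{m\times n}$, there is no $U\in\U$ of rank $r$ with $AU=0$.
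\end{lemma}

\begin{proof}
A matrix $U$ of rank $r$ has $r$ rows that form an invertible block $U_1$. There are finitely many choices of rows, so by symmetry it suffices to treat the first $r$. Let $U_2$ consist of the remaining rows, and split $A=[A_1,A_2]$ accordingly. Then $AU=0$ gives
\begin{equation}
    A=[-A_2U_2U_1^{-1},\,A_2],
\end{equation}
which is a smooth function of $(U,A_2)$ on the open set $\det U_1\neq0$. By \textbf{D1} and \textbf{D2}, these operators form a set of dimension at most $\dim\U+m(n-r)<mn$. By \textbf{D3}, this set has measure zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $T$ and $c$ be as in \eqref{eq:nullity}, and suppose that $A$ admits a spurious signal $v$. By \eqref{eq:inferred}, there are $x_0,\dots,x_n\in\X$ such that the vectors $u_i=T^i(v-x_i)$ satisfy $Au_i=0$. Let $r\leq n$ be the least index such that $u_0,\dots,u_r$ are linearly dependent. As $v\notin\X$, we have $u_0\neq0$, so $r\geq1$. Thus the matrix
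\begin{equation}\label{eq:U}
    U=[\,v-x_0,\;T(v-x_1),\;\dots,\;T^{r-1}(v-x_{r-1})\,]
\end{equation}
has rank $r$ and satisfies $AU=0$. Write the dependence as $\sum_{i=0}^rp_iu_i=0$ with real $p_i$ and $p_r=1$. In terms of the polynomial $p(t)=\sum_{i=0}^rp_it^i$, it reads
\begin{equation}\label{eq:poly}
    p(T)\,v=\sum_{i=0}^rp_iT^ix_i .
\end{equation}

\emph{Solving for $v$.} Factor $p=hq$ into monic polynomials, where $q$ collects, with multiplicity, the roots of $p$ that are eigenvalues of $T$. Both factors are real, because these roots are closed under conjugation. Let $d=\deg q$. The matrix $h(T)$ is invertible, since no root of $h$ is an eigenvalue. The matrix $q(T)$ is a product of $d$ factors $T-\lambda I$, so it has nullity at most $cd$ by \eqref{eq:nullity}. With $\dagger$ denoting the pseudo-inverse, \eqref{eq:poly} gives
\begin{equation}\label{eq:v}
    v=w+q(T)^{\dagger}\,h(T)^{-1}\sum_{i=0}^rp_iT^ix_i
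    \qquad\text{for some } w\in\ker q(T).
\end{equation}

\emph{Counting parameters.} Only finitely many pairs $(r,q)$ can occur, because $d\leq r\leq n$ and the roots of $q$ are eigenvalues of $T$. Fix one pair, and identify $h$ with its $r-d$ non-leading coefficients. The matrix $q(T)^\dagger$ is now constant, and the coefficients of $p=hq$ are affine functions of $h$. So \eqref{eq:U} and \eqref{eq:v} express $U$ as a function of
\begin{equation}
    (h,w,x_0,\dots,x_r)\in\R^{r-d}\times\ker q(T)\times(\R^n)^{r+1}
\end{equation}
which is smooth on the open set $\det h(T)\neq0$ and does not involve $A$. Let $\U_{r,q}$ be the set of its values when all the $x_i$ lie in $\X$. By \textbf{D1} and \textbf{D2}, and since $c\geq1$ and $r\geq1$,
\begin{equation}
    \dim\U_{r,q}\;\leq\;(r-d)+cd+(r+1)k\;\leq\;r(c+2k)\;<\;mr .
\end{equation}
Every $A$ with a spurious signal thus annihilates a matrix of rank $r$ in one of the finitely many sets $\U_{r,q}$. By Lemma~\ref{lem:null}, these operators have measure zero. Hence $\hat{\X}=\X$ for almost every $A$.

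\emph{Uniqueness.} As $\dim(\X-\X)\leq2k<m$, Lemma~\ref{lem:null} with $r=1$ shows that almost every $A$ is also one-to-one on $\X$. If $AT_g\X'=AT_g\X$ for all $g$, then $\X'\subset\hat{\X}=\X$ and $A\X'=A\X$, which forces $\X'=\X$. When both sets are $\G$-invariant, the hypothesis reduces to $A\X'=A\X$.
\end{proof}

\end{document}
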